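# Limits of Restricted Maximum Likelihood Estimators in High-Dimensional Kernel Linear Mixed-Effects Models with Misspecified Kernels and Polynomial Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restricted maximum likelihood (REML) estimators in kernel linear mixed models are known to be consistent when the kernel is correct and the sample size $n$ is proportional to the number of markers $p$. We remove both restrictions. Let $n\asymp p^\lambda$, where $\lambda>1/2$ is not a half-integer, and let $k$ be the integer nearest to $\lambda$. For independent bounded genotypes and inner-product kernels, we determine the limiting behavior of the global REML estimator without assuming any model for the trait. In the absence of dominance effects of degree $k$, the estimated genetic variance component converges to the variance of the $k$-way interactions divided by the $k$th Taylor coefficient of the kernel. The target of REML therefore changes abruptly at half-integer exponents. The same limit holds for Euclidean distance kernels under a non-alignment condition. For Gaussian random effects with a misspecified kernel of either type, we obtain a necessary and sufficient condition for consistency.

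**Keywords:** restricted maximum likelihood; kernel misspecification; polynomial regime; deterministic equivalent; heritability

**MSC:** 62F12; 60B20

## 1. Introduction

The heritability of a complex trait is commonly estimated by treating the joint effect of many single-nucleotide polymorphisms (SNPs) as one random effect [1]. Interactions among SNPs can be accommodated by giving this effect a nonlinear kernel as its covariance [2]. The result is the kernel linear mixed model (LMM)

$$
y_{\rm obs}=X\beta+a+\epsilon,\qquad a\sim\mathcal N_n(0,\sigma_a^2K),\qquad \epsilon\sim\mathcal N_n(0,\sigma_\epsilon^2I), \tag{1}
$$

where $a$ and $\epsilon$ are independent and $K$ is computed from an $n\times p$ genotype matrix $G$. The variance components are usually estimated by REML.

Jiang [3] developed the asymptotic theory of REML under a correct covariance structure. For the linear kernel with $n\asymp p$, Jiang et al. [4] allowed sparse effects. Dicker and Erdogdu [5] and Hu and Li [6] treated the maximum likelihood estimator with fixed effect sizes, and Wang and Lin [7] recently treated weighted linear kernels and correlated SNPs. The genetic signal is linear in [4–7].

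Shen and Lu [8, Theorems 6 and 7] established consistency for inner-product and Euclidean distance kernels when (1) is correct and $n/p\to\tau\in(0,1)$. They identified kernel misspecification and polynomial sample sizes as directions for future work. Their argument uses El Karoui's linearization of kernel matrices [9], which is a result for $n\asymp p$.

Polynomial sample sizes have mainly been studied for prediction. On the sphere, kernel ridge regression learns the components of degree below $\lambda$ when $n\asymp p^\lambda$, with transitions at integer $\lambda$ [10,11]. Misiakiewicz and Saeed [12] proved deterministic approximations for its risk. Up to logarithms, their relative error on the sphere is $(p^{k-1}/n)^{1/2}+(n/p^{k+1})^{1/2}$, where $k$ is the integer nearest to $\lambda$. Near half-integers this error approaches $p^{-1/4}$, whereas the restricted log-likelihood per observation turns out to vary by only about $p^{-1/2}$.

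In this paper, we approximate the restricted log-likelihood per observation to order $p^{-1/2}$ and use this to find the limit of REML. Informally, interactions of order $r$ carry information of size $\min(p^r,n^2/p^r)$ about the variance ratio. This is largest for $r=k$, and REML fits that order alone. To our knowledge, neither these limits nor the transitions at half-integers have been established before.

Section 2 defines the estimator, reviews the tools, and states the theorems. Section 3 gives consequences for heritability estimation, and Section 4 discusses limitations. The main proofs are in Appendix A.

**Notations:** We write $|\cdot|$ for a Euclidean or feature-space norm and $\|\cdot\|_r$ for an $L^r$ norm. Without a subscript, $\|\cdot\|$ is the $L^2$ norm of a function or the norm of an operator. Inequalities between operators refer to quadratic forms. The symbols $\lesssim$, $C$ and $c'$ involve positive constants independent of $n$ and $p$. Limits are taken as $p\to\infty$.

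## 2. Materials and Methods

### 2.1. The REML Estimator and the Assumptions

Throughout, $X$ is deterministic, has fixed rank $q$, and includes an intercept. Put $n'=n-q$, and let $A\in\mathbb R^{n\times n'}$ satisfy $A^TA=I$ and $A^TX=0$. With $\gamma=\sigma_a^2/\sigma_\epsilon^2$, define

$$
H(\gamma)=\log\det(I+\gamma A^TKA),\qquad Q(\gamma)=y_{\rm obs}^TA(I+\gamma A^TKA)^{-1}A^Ty_{\rm obs}.
$$

Up to a constant, $L=H+n'\log Q$ is minus twice the profiled restricted log-likelihood. The REML estimators are

$$
\hat\gamma\in\arg\min_{[0,\Gamma]}L,\qquad \hat\sigma_\epsilon^2=Q(\hat\gamma)/n',\qquad \hat\sigma_a^2=\hat\gamma\hat\sigma_\epsilon^2 .
$$

Here $\Gamma>0$ is any fixed number. If the kernel function $f$ below is not a polynomial, we also allow $\Gamma=\infty$, with $L(\infty)$ defined as a limit.

Model (1) is only the working model. The data are $y_{\rm obs}=X\beta+y$, where the pairs $(g_i,y_i)$ are i.i.d. copies of $(g,Y)\in\mathbb R^p\times\mathbb R$. Their law may depend on $p$.

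**Assumption 1 (Genotypes).** The coordinates $g(l)$ are independent, with mean 0, variance 1, and $|g(l)|\le M$. Let $d_{l,r}$ be the $L^2$ distance from $g(l)^r$ to the polynomials in $g(l)$ of lower degree, with $d_{l,0}=1$. For each $r$, the nonzero $d_{l,r}$ are bounded away from zero uniformly in $l$ and $p$.

This covers i.i.d. entries from any fixed bounded law. It also covers population-standardized Hardy–Weinberg genotypes with minor allele frequencies bounded away from zero.

**Assumption 2 (Trait).** $\mathbb EY=0$ and $\mathbb EY^8\le C$.

**Assumption 3 (Kernel).** $K_{ij}=K(g_i,g_j)$, where for a fixed function $f$ the kernel has one of two types.

- **(I)** $K(x,x')=f(x^Tx'/p)$, where $f(z)=\sum_rc_rz^r$ has $c_r\ge0$ and radius of convergence greater than $M^2$.
- **(E)** $K(x,x')=f(|x-x'|^2/p)$, where $f\in C^\infty[0,\infty)$ is completely monotone. In this case $c_r=(-2)^rf^{(r)}(2)/r!$.

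In both cases, put $c_{>k}=\sum_{r>k}c_r$. For a fixed integer $k\ge1$, *regime $k$* means

$$
\frac{n}{p^{k+1/2}}\to0,\qquad\text{and}\qquad
\frac{n}{\sqrt p}\to\infty\ \ (k=1),\qquad
\frac{n}{p^{k-1/2}\sqrt{\log p}}\to\infty\ \ (k\ge2).
$$

### 2.2. A Review of Concentration Inequalities and Random Matrix Theory

Let $Z$ be a function of independent variables, and let $Z_j'$ be its value after the $j$th variable is resampled. The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j')_+^2$ [13]. We also need two standard moment bounds.

**Lemma 1.** *Let $2\le r<\infty$.*

*(a) If $Z_j$ does not depend on the $j$th variable, then $\|Z-\mathbb EZ\|_r\lesssim\|(\sum_j(Z-Z_j)^2)^{1/2}\|_r$.*

*(b) Under Assumption 1, polynomials $F(g)$ of bounded degree satisfy $\|F\|_r\lesssim\|F\|_2$.*

**Proof.** Let $\mathbb E_j$ condition on the first $j$ variables. The martingale differences of $Z$ are $(\mathbb E_j-\mathbb E_{j-1})(Z-Z_j)$. Part (a) follows from Burkholder's square function inequality and Stein's inequality $\|(\sum(\mathbb E_jF_j)^2)^{1/2}\|_r\lesssim\|(\sum F_j^2)^{1/2}\|_r$ [14].

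For (b), Assumption 1 makes the orthonormal polynomials $e_{l,j}$ of $g(l)$ uniformly bounded in each degree $j$. Write $F-\mathbb EF=\sum_l\sum_{j\ge1}e_{l,j}F_{l,j}$, where $F_{l,j}$ has lower degree than $F$ and depends on the first $l-1$ coordinates. Burkholder's inequality and induction on the degree give $\|F-\mathbb EF\|_r^2\lesssim\sum\|F_{l,j}\|_r^2\lesssim\sum\|F_{l,j}\|_2^2=\operatorname{Var}F$. □

The following facts are used only for Proposition 1. Suppose $n/p\to\tau\in(0,\infty)$ and $G$ has standardized i.i.d. entries from a fixed law. Suppose this law has a finite moment of order greater than 4 in type (I), or greater than 5 in type (E). By [9, Theorems 2.1 and 2.2] and $A^T\mathbf 1=0$,

$$
A^TKA=c_1A^T(GG^T/p)A+c_{>1}I+K'+o_P(1) \tag{2}
$$

in operator norm, where $K'$ has rank at most one and norm $O_P(1)$. Moreover, $\|GG^T/p\|=O_P(1)$, and the spectral distribution of $GG^T/p$ converges to the Marchenko–Pastur law [15].

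### 2.3. Limits of REML Estimators in Kernel LMMs

We decompose the trait as in classical quantitative genetics [16]. For multi-indices $\alpha$ with all $d_{l,\alpha_l}>0$, the functions $e_\alpha=\prod_le_{l,\alpha_l}$ are orthonormal. Let $\Pi_r$ project onto those with $|\alpha|=\sum_l\alpha_l=r$. Let $\Pi_r^\circ$ project onto the multilinear ones among them, which are products of $r$ distinct coordinates.

Thus $\Pi_1Y$ is the additive effect, $\Pi_r^\circ Y$ contains the $r$-way additive interactions, and $(\Pi_r-\Pi_r^\circ)Y$ contains the terms of degree $r$ that involve dominance. In regime $k$, we assume

$$
b_p:=\|\Pi_kY\|^2\to b,\qquad v_p:=\|Y\|^2-\sum_{r=1}^k\|\Pi_rY\|^2\to v>0. \tag{3}
$$

Put $\gamma_*=b/(c_kv-c_{>k}b)$ if the denominator is positive, and $\gamma_*=\infty$ otherwise.

#### 2.3.1. Inner-Product Kernel Matrices

**Theorem 1.** *Suppose Assumptions 1–3 and (3) hold in regime $k$, with a kernel of type (I) and $c_1,\dots,c_k>0$. Suppose also that*

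$$
\|(\Pi_k-\Pi_k^\circ)Y\|\to0. \tag{4}
$$

*Then $\hat\gamma\to\min(\gamma_*,\Gamma)$ in probability. If $\gamma_*<\Gamma$, then*

$$
\hat\sigma_a^2\xrightarrow{P}\frac b{c_k},\qquad \hat\sigma_\epsilon^2\xrightarrow{P}v-\frac{c_{>k}}{c_k}\,b. \tag{5}
$$

Condition (4) is automatic if $k=1$ or if the genotypes are two-valued. The next theorem removes it. Define

$$
\omega_\alpha=\prod_l\frac{d_{l,\alpha_l}^2}{\alpha_l!},\qquad \nu_p=\sum_{|\alpha|=k}\langle Y,e_\alpha\rangle^2\delta_{\omega_\alpha},\qquad \tau_n=n\Big/\binom pk .
$$

In each degree the weights $\omega_\alpha$ lie in a fixed compact subset of $(0,\infty)$, and they equal 1 for multilinear terms. Along a subsequence, $\nu_p\to\nu$ weakly and $\tau_n\to\tau\in[0,\infty]$. Let $t(\gamma)$ be the unique positive solution of

$$
\frac t\gamma+c_{>k}t+\frac{c_kt}{1+c_k\tau t}=1, \tag{6}
$$

with $t(0)=0$. It is continuous and strictly increasing. With $\psi(x)=\log(1+x)-x/(1+x)$, put

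$$
\ell(t)=\begin{cases}
\tfrac12(c_kt)^2-\dfrac{c_kt}{v+b}\displaystyle\int\omega\,d\nu,&\tau=0,\\[2mm]
\psi(c_k\tau t)+\tau\log\Big(v+\displaystyle\int\frac{d\nu}{1+c_k\tau t\omega}\Big),&0<\tau<\infty,\\[2mm]
\log t+\dfrac1{c_kvt}\displaystyle\int\omega^{-1}d\nu,&\tau=\infty.
\end{cases}
$$

**Theorem 2.** *Retain the hypotheses of Theorem 1 except (4). Suppose $\tau_n\to\tau$, $\nu_p\to\nu$, and $b>0$. Then every neighborhood of $\arg\min_{\gamma\in[0,\Gamma]}\ell(t(\gamma))$ contains $\hat\gamma$ with probability tending to one.*

The case $b=0$ is already covered by Theorem 1.

#### 2.3.2. Euclidean Distance Kernel Matrices

A distance kernel also depends on the norms of its arguments. Put $\xi=|g|^2/p-1$ in type (E), and $\xi=0$ in type (I). Let $W_r$ be the span of

- the $e_\alpha$ with $|\alpha|<r$;
- the non-multilinear $e_\alpha$ with $|\alpha|=r$;
- the functions $\xi^ie_\alpha$ with $i\ge1$ and $i+|\alpha|\le r$.

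Its dimension is $O(p^{r-1})$, a fraction $O(1/p)$ of the number of $r$-way interactions. Let $P$ project onto $W_k$.

**Theorem 3.** *Theorem 1 holds for kernels of type (E) if (4) is replaced by*

$$
\|P\Pi_k^\circ Y\|^2+\Big\|P\Big(Y-\sum_{r=1}^k\Pi_r^\circ Y\Big)\Big\|^2=O(1/p). \tag{7}
$$

#### 2.3.3. Consistency under a Misspecified Kernel

For kernel random effects, no additional condition on the trait is needed.

**Corollary 1.** *Suppose Assumption 1 holds in regime $k$. Let the data follow (1) with $\sigma_a^2,\sigma_\epsilon^2>0$ and a kernel $K^0$ with coefficients $c_r^0$. Let REML use a kernel $K$ with $c_1,\dots,c_k>0$. Each kernel may be of either type in Assumption 3. Then the conclusions of Theorem 1 hold with*

$$
b=\sigma_a^2c_k^0,\qquad v=\sigma_\epsilon^2+\sigma_a^2c_{>k}^0 .
$$

*If $\sigma_a^2/\sigma_\epsilon^2<\Gamma$, then $(\hat\gamma,\hat\sigma_\epsilon^2)$ is consistent if and only if $c_k=c_k^0$ and $c_{>k}=c_{>k}^0$.*

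When $n\asymp p$, boundedness can be replaced by the moment conditions used in [8].

**Proposition 1.** *Let $n$, $p$ and $G$ satisfy the conditions preceding (2) for both kernels, and let any kernel function of type (I) be entire. If $\gamma_*<\Gamma<\infty$, the limits in Corollary 1 hold with $k=1$, without Assumption 1.*

**Remark 1.** Taking $K=K^0$ recovers the consistency in [8, Theorems 6 and 7] for models with an intercept and $c_1>0$. A nondegeneracy condition of this kind is needed, although it is not stated there. Take $f(z)=z^2$ and uniform $\pm1$ entries, so that $\mathbb E\|K-I\|_F^2\le3n^2/p^2$. The models with covariances $K+2I$ and $2K+I$ then have Kullback–Leibler divergence at most $3n^2/(2p^2)$. When $n\asymp p$, no estimator is consistent under both.

#### 2.3.4. Approximation of the Restricted Likelihood

Let $\phi(x)=K(x,\cdot)-\mathbb EK(g,\cdot)$ be the centered feature map into the reproducing kernel Hilbert space (RKHS) of $K$ on $[-M,M]^p$. Write $\phi=\phi(g)$. On the square-integrable functions of $(g,Y)$, define

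$$
Tu=\phi^T\mathbb E[u\phi],\qquad B(s)=\langle Y,(I+sT)^{-1}Y\rangle .
$$

Let $t=t_n(\gamma)$ be the unique positive solution of

$$
t/\gamma+t\operatorname{tr}T(I+ntT)^{-1}=1, \tag{8}
$$

and put $\delta=t/\gamma$. At $\gamma=0$, take $t=0$ and $\delta=1$. With $\zeta=|y|^2/n-\mathbb EY^2$, define

$$
\bar H(\gamma)=\operatorname{tr}\psi(ntT)-n\log\delta,\qquad \bar Q(\gamma)=n\delta\,\{B(nt)+\zeta\}.
$$

**Theorem 4.** *Suppose Assumptions 1–3 hold and $\sqrt p\le n\le p^C$. For every $\Gamma'<\infty$ there is a random variable $Z\ge1$, with $\mathbb EZ\lesssim1$, such that*

$$
\sup_{0\le\gamma\le\Gamma'}\mathbb E\,\frac{|H(\gamma)-\bar H(\gamma)|+|Q(\gamma)-\bar Q(\gamma)|}{Z}\lesssim\frac n{\sqrt p}.
$$

**Remark 2.** Equation (8) is the usual effective-ridge equation [12], and $\bar H$ has the familiar form of a log-determinant equivalent [17]. Deriving such formulas from concentration of quadratic forms goes back to [18,19], and variance bounds for tensor features appear in [20]. What is specific to Theorem 4 is its error bound, which holds for arbitrary traits and has no logarithmic loss. Our orthogonal polynomial expansion is related to that of [21], and the passage from pointwise to uniform convergence uses the convexity idea in [22].

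## 3. Results

### 3.1. Examples

Consider $f(z)=e^{z-1}$, for which $c_r=e^{-1}/r!$. The Gaussian kernel $\exp(-|x-x'|^2/(2p))$ has the same coefficients, so under (7) it gives the same limits. Let $c_+=\sum_{r\ge1}c_r$ and $\hat h^2=c_+\hat\sigma_a^2/(c_+\hat\sigma_a^2+\hat\sigma_\epsilon^2)$. By (5),

$$
\hat h^2\xrightarrow{P}\frac{c_+b}{c_kv+(c_1+\dots+c_k)b}.
$$

Table 1 evaluates this limit, with $\Gamma=\infty$, for three multilinear traits with noise variance 0.7.

**Table 1.** Limits of $\hat h^2$ for three traits whose true heritability is 0.3.

| Additive variance | Pairwise variance | Regime 1 | Regime 2 | Regime 3 |
|---|---|---|---|---|
| 0.30 | 0 | 0.515 | 0 | 0 |
| 0.15 | 0.15 | 0.258 | 0.448 | 0 |
| 0 | 0.30 | 0 | 0.644 | 0 |

For the purely additive trait, heritability is overestimated in regime 1 and is estimated as zero in every later regime.

### 3.2. Comparison with a Published Data Analysis

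Shen and Lu [8, Tables 4 and 5] found that heritability estimates from the kernel $(a_0+z)^2$ tend to fall as $a_0$ increases. We take their heritability to be $\hat\sigma_a^2/(\hat\sigma_a^2+\hat\sigma_\epsilon^2)$. For $k=1$, (5) gives the limit $b/(2a_0v)$ for this kernel and $b/(b+v)$ for the linear kernel. The linear-kernel estimate therefore predicts all the others.

**Table 2.** Predicted / reported heritability (%).

| $a_0$ | BMI | Height | Weight |
|---|---|---|---|
| 0.2 | 63.9 / 64.9 | 28.4 / 16.2 | 23.1 / 16.4 |
| 0.4 | 31.9 / 31.3 | 14.2 / 10.5 | 11.6 / 8.8 |
| 0.6 | 21.3 / 21.0 | 9.5 / 8.0 | 7.7 / 6.1 |
| 0.8 | 16.0 / 15.9 | 7.1 / 6.4 | 5.8 / 4.7 |
| 1 | 12.8 / 12.9 | 5.7 / 5.4 | 4.6 / 3.9 |

Agreement is close for body mass index (BMI) and only qualitative for height and weight. These data have correlated SNPs and $n^2<p$, so they lie outside our assumptions and the comparison is illustrative.

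## 4. Discussion

In the setting of Theorems 1 and 3, single-kernel REML measures one interaction order and extrapolates to the others through the coefficients of the kernel. The sample size determines which order is measured. Two large studies of the same trait can therefore give different answers with the same kernel and the same markers.

Several questions remain open. Our limit theorems exclude the transition windows between $p^{k+1/2}$ and $p^{k+1/2}\sqrt{\log p}$. We have not treated linkage disequilibrium, weighted kernels, or covariates computed from the genotypes. Limiting distributions would require a finer approximation than Theorem 4.

## Appendix A. Mathematical Proofs of the Main Results

### Appendix A.1. Concentration of the Feature Map

Let $\Sigma=\mathbb E\phi\phi^T$. It has the same nonzero eigenvalues $\mu_1\ge\mu_2\ge\cdots$ as $T$, and $|\phi|\lesssim1$.

Write $K=f(\rho)$, and use primes for independent copies. In type (I), put $\rho_0=0$. In type (E), put $\rho_0=2$, so that $\rho(g,g')-\rho_0=\xi+\xi'-2g^Tg'/p$. In both cases $\|\rho-\rho_0\|_r+\|\xi\|_r\lesssim p^{-1/2}$ for every fixed $r$. If $f_m$ is the Taylor polynomial of degree $m$ at $\rho_0$, then for centered $u$,

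$$
\langle u,Tu\rangle=\mathbb E[uu'f_m(\rho)]+O(p^{-(m+1)/2}\|u\|^2). \tag{A1}
$$

**Lemma A1.** *We have $\|\Sigma\|\lesssim1/p$. For a bounded self-adjoint operator $R$, a function $F=w^T\phi$, and any fixed $J$,*

$$
\|\phi^TR\phi-\operatorname{tr}R\Sigma\|_4\lesssim\frac{\|R\|}{\sqrt p},\qquad
\mathbb EF^4\lesssim\frac{|w|^2}p\,\mathbb EF^2,\qquad
\|F\|_4\lesssim\|F\|_2+\frac{|w|}{p^J}.
$$

**Proof.** Let $x^{(j)}$ be any point of the cube that differs from $x$ only in coordinate $j$, and put $\Delta_j=\phi(x)-\phi(x^{(j)})$. Boundedness of $f'$ gives $|\Delta_j|^2\lesssim1/p$. For $j\ne l$, the product $\Delta_j^T\Delta_l$ is a second difference of $f$ with increments $O(1/p)$, so it is $O(p^{-2})$. The Gram matrix of the $\Delta_j$ thus has norm $O(1/p)$, and

$$
\sum_j(w^T\Delta_j)^2\lesssim|w|^2/p .
$$

Efron–Stein applied to $F$ gives the bound on $\Sigma$. The increments of $\phi^TR\phi$ are $2\Delta_j^TR\phi-\Delta_j^TR\Delta_j$. Their squares sum to $O(\|R\|^2/p)$, so Lemma 1(a) gives the first inequality.

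Since $(F^2-F_j'^2)_+^2\le4F^2(F-F_j')^2$, Efron–Stein gives $\operatorname{Var}F^2\lesssim p^{-1}|w|^2\mathbb EF^2$. The same bound holds for $(\mathbb EF^2)^2$, which proves the second inequality.

For the third, write $F=F_1+F_2$, where $F_1$ is the projection onto polynomials of degree at most $2m$. By (A1), the compression of $T$ to the complement of these polynomials has norm $O(p^{-m/2})$. Hence $\|F_2\|_2\lesssim p^{-m/4}|w|$. Lemma 1(b) gives $\|F_1\|_8\lesssim\|F\|_2$, and so $\|F_2\|_8\lesssim|w|$. Hölder's inequality yields $\|F_2\|_4\lesssim p^{-m/12}|w|$. Take $m\ge12J$. □

### Appendix A.2. Proof of Theorem 4

**Proof.** The case $\gamma=0$ follows from Step 4 below, so let $0<\gamma\le\Gamma'$. Because $A^T\mathbf 1=0$, we may replace $K$ by $\tilde K=(\phi_i^T\phi_j)$, where $\phi_i=\phi(g_i)$. Put

$$
V=I+\gamma\tilde K,\quad z=V^{-1}y,\quad \mathcal Q=y^Tz,\quad S=\sum_i\phi_i\phi_i^T,\quad R=(\gamma^{-1}I+S)^{-1}.
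$$

The ridge solution is $\hat w=R\sum_iy_i\phi_i=\gamma\sum_iz_i\phi_i$, and $|\hat w|^2\le\gamma|y|^2$. Let $R_i,\hat w_i,V_i,\mathcal Q_i$ be computed without observation $i$. Put $\chi_i=\phi_i^TR_i\phi_i\lesssim\gamma$ and $r_i=y_i-\hat w_i^T\phi_i$. The Schur complement and Sherman–Morrison formulas give

$$
(V^{-1})_{ii}=\frac{\det V_i}{\det V}=\frac1{1+\chi_i},\qquad z_i=\frac{r_i}{1+\chi_i},\qquad \mathcal Q-\mathcal Q_i=\frac{r_i^2}{1+\chi_i},
$$

$$
R_i-R=(1+\chi_i)R\phi_i\phi_i^TR,\qquad \hat w-\hat w_i=r_iR\phi_i .
$$

Since $|z|\le|y|$, exchangeability gives $\mathbb Er_1^2\lesssim1$. Steps 1–3 do not use $\mathbb EY=0$.

*Step 1: concentration of $\chi_1$.* We have $0\le\operatorname{tr}\Sigma(R_i-R)\lesssim\gamma/p$. Since $RSR\le R$, these quantities sum to $O(\gamma)$. Lemma 1(a) therefore bounds the centered $L^4$ norm of $\operatorname{tr}\Sigma R$ by $C\gamma/\sqrt p$. Applying Lemma A1 conditionally on $R_1$, we get

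$$
\|\chi_1-\bar\chi\|_4\lesssim\gamma/\sqrt p,\qquad \bar\chi:=\mathbb E\chi_1=\mathbb E\operatorname{tr}\Sigma R_1 .
$$

Let $m=n/(1+\bar\chi)$, $\bar R=(\gamma^{-1}I+m\Sigma)^{-1}$, and $\Theta=m\Sigma\bar R$. Then $0\le\Theta\le I$, and $\Theta$ commutes with $\Sigma$. From $R-\bar R=\bar R(m\Sigma-S)R$,

$$
\mathbb E\operatorname{tr}\Sigma R-\operatorname{tr}\Sigma\bar R
=\mathbb E\operatorname{tr}\Theta\Sigma(R-R_1)+\mathbb E\Big[\phi_1^TR_1\Theta\phi_1\frac{\chi_1-\bar\chi}{1+\chi_1}\Big].
$$

Exchangeability gives $\mathbb E\operatorname{tr}\Sigma(R_1-R)\lesssim\gamma/n$. Hence $\bar\chi=\operatorname{tr}\Sigma\bar R+O(\gamma/\sqrt p)$. Equivalently, $\gamma/(1+\bar\chi)$ solves (8) up to an error $O(\gamma/\sqrt p)$. The second term of (8) increases in $t$, so $|(1+\bar\chi)^{-1}-\delta|\lesssim\gamma/\sqrt p$. Therefore

$$
\|(1+\chi_1)^{-1}-\delta\|_4\lesssim\gamma/\sqrt p. \tag{A2}
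$$

*Step 2: the determinant.* By (A2),

$$
\frac d{d\gamma}\mathbb E\log\det V=\frac n\gamma\Big(1-\mathbb E\frac1{1+\chi_1}\Big)=\frac{n(1-\delta)}\gamma+O(n/\sqrt p).
$$

By (8), $\bar H=\operatorname{tr}\log(I+n\gamma\delta T)-n(1-\delta)-n\log\delta$, and this expression is stationary in $\delta$. Thus $\bar H'=n(1-\delta)/\gamma$. Integrating from zero gives $\mathbb E\log\det V=\bar H+O(n/\sqrt p)$. Lemma 1(a), with $Z_i=\log\det V_i+\log(1+\bar\chi)$, gives $\operatorname{Var}\log\det V\lesssim n/p$.

*Step 3: the quadratic form.* Put $s=nt$. We use the variational formulas

$$
B(s)=\min_w\{\|Y-w^T\phi\|^2+|w|^2/s\}=\max_u\{2\langle u,Y\rangle-\|u\|^2-s\langle u,Tu\rangle\}. \tag{A3}
$$

Let $\bar w$ be the minimizer and $\bar r_i=y_i-\bar w^T\phi_i$. Then

$$
\mathbb E[\bar r_1\phi_1]=\bar w/s,\qquad \mathbb E[\bar r_1y_1]=B(s),\qquad |\bar w|^2\lesssim s,\qquad \|\bar w^T\phi\|\lesssim1.
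$$

Lemma A1 gives $\|\bar r_1\|_4\lesssim1$. Now $\mathcal Q=\sum_i\bar r_iz_i+\bar w^T\hat w/\gamma$, while independence gives $n\delta\,\mathbb E[\bar r_1r_1]=n\delta B(s)-\bar w^T\mathbb E\hat w_1/\gamma$. Hence

$$
\mathbb E\mathcal Q-n\delta B(s)=n\,\mathbb E\big[\bar r_1r_1\{(1+\chi_1)^{-1}-\delta\}\big]+\gamma^{-1}\mathbb E[r_1\bar w^TR\phi_1].
$$

The first term is $O(n/\sqrt p)$ by Hölder's inequality and (A2). The second is $O(1)$, because $\mathbb E(\bar w^TR\phi_1)^2=n^{-1}\mathbb E\bar w^TRSR\bar w\lesssim\gamma^2$.

For the variance, let $F=y_1-r_1=\hat w_1^T\phi_1$. Lemma A1, applied conditionally, and exchangeability give

$$
\mathbb EF^4\lesssim p^{-1}\mathbb E[|y|^2(y_1^2+z_1^2)]\lesssim(np)^{-1}\mathbb E|y|^4\lesssim n/p .
$$

The same lemma also gives $\mathbb EF^4\lesssim p^{-2}\mathbb E|\hat w_1|^4\lesssim(n/p)^2$. Using both bounds and (A2),

$$
\mathbb E\Big(\frac{r_1^2}{1+\chi_1}-\delta y_1^2\Big)^2\lesssim\mathbb EF^4+(\mathbb EF^4)^{1/2}+\frac{\|Y\|_8^4}p\lesssim\frac np .
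$$

By Lemma 1(a), $\operatorname{Var}(\mathcal Q-\delta|y|^2)\lesssim n^2/p$. We conclude that

$$
\|\mathcal Q-\bar Q\|_2\lesssim n/\sqrt p. \tag{A4}
$$

*Step 4: fixed effects.* Take the columns of $X$ to be orthonormal, with first column $\mathbf 1/\sqrt n$. Put $Z=1+\Gamma'\operatorname{tr}X^T\tilde KX$. Then $\mathbb EZ=1+\Gamma'q\operatorname{tr}\Sigma$, and $Z^{-1}I\le(X^TVX)^{-1}\le X^TV^{-1}X\le I$. The identities

$$
H=\log\det V+\log\det X^TV^{-1}X,\qquad Q=\mathcal Q-z^TX(X^TV^{-1}X)^{-1}X^Tz
$$

give $|H-\log\det V|\le q\log Z$ and $|Q-\mathcal Q|\le Z|X^Tz|^2$.

For a unit vector $x\perp\mathbf 1$, exchangeability gives $\mathbb E(x^Tz)^2=\mathbb Ez_1^2-\mathbb Ez_1z_2\lesssim1$. Applying (A4) to $Y+1$ and $Y-1$ and subtracting gives $\|\mathbf 1^Tz-\delta\mathbf 1^Ty\|_2\lesssim n/\sqrt p$. Thus $\mathbb E|X^Tz|^2\lesssim1+n/p$, which completes the proof. □

### Appendix A.3. The Spectrum of the Kernel Operator

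Put $\lambda_j=j!c_jp^{-j}$. Define $\Lambda_re_\alpha=\lambda_{|\alpha|}\omega_\alpha e_\alpha$ for $1\le|\alpha|\le r$, and let $\Lambda_r$ vanish on the orthogonal complement. Set

$$
\mathcal D_r(u)=\sum_{j=1}^rp^{-j}\|\Pi_ju\|^2,\qquad
\mathcal E_r(u)=p^{-r-1}\|u\|^2+\sum_{\substack{i\ge1,\ j\ge0\\ i+j\le r}}p^{-j}\|\Pi_j(\xi^iu)\|^2 .
$$

**Lemma A2.** *Suppose Assumptions 1 and 3 hold. Fix $r\ge1$ and $\varepsilon>0$. For all large $p$ and all centered $u$,*

$$
|\langle u,(T-\Lambda_r)u\rangle|\le\varepsilon\mathcal D_r(u)+C_\varepsilon\mathcal E_r(u).
$$

**Proof.** Let $U_mu=p^{-m/2}\mathbb E[u\,g^{\otimes m}]$, so that $U_m=\sum_{j\le m}U_m\Pi_j$. The entries of $p^{m/2}U_m\Pi_j$ are the bounded numbers $\mathbb E[e_\alpha g^{\alpha'}]$ with $|\alpha|=j$ and $|\alpha'|=m$. Each $\alpha'$ labels $m!/\prod_l\alpha'_l!$ rows.

An entry vanishes unless $\alpha\le\alpha'$ and $\alpha'_l\ne1$ at every $l$ outside the support of $\alpha$. Each row therefore has $O(1)$ nonzero entries, and each column has $O(p^{\lfloor(m-j)/2\rfloor})$. The Schur test gives $\|U_m\Pi_j\|^2\lesssim p^{-j-1}$ for $j<m$. For $j=m$, only $\alpha'=\alpha$ contributes, and

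$$
|U_m\Pi_mu|^2=m!\,p^{-m}\sum_{|\alpha|=m}\omega_\alpha\langle u,e_\alpha\rangle^2 .
$$

By duality and Lemma 1(b), $\|\Pi_j(\xi^iu)\|\lesssim\|\xi^i\|_4\|u\|\lesssim p^{-i/2}\|u\|$. Consequently, for fixed $m$ and $i\ge1$,

$$
|U_mu|^2\lesssim\mathcal D_r+\mathcal E_r,\qquad |U_mu-U_m\Pi_mu|^2\lesssim\frac{\mathcal D_r+\mathcal E_r}p,\qquad |U_m(\xi^iu)|^2\lesssim\mathcal E_r .
$$

Also $|U_m\Pi_mu|^2\lesssim\mathcal E_r$ for $m>r$.

Apply (A1) with degree $2r+1$. Up to $O(\mathcal E_r)$, the form $\langle u,Tu\rangle$ equals $\sum_{m\le2r+1}c_m|U_mu|^2$ plus a fixed linear combination of products $\langle U_m(\xi^iu),U_m(\xi^{i'}u)\rangle$ with $i+i'\ge1$. The bounds above and Young's inequality finish the proof. □

For the rest of this subsection, assume the hypotheses of Theorem 1, 2 or 3. For $u\perp W_r$, Lemma A2 becomes

$$
\big|\langle u,Tu\rangle-\lambda_r\|\Pi_r^\circ u\|^2\big|\le\varepsilon p^{-r}\|\Pi_r^\circ u\|^2+C_\varepsilon p^{-r-1}\|u\|^2. \tag{A5}
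$$

Put $m_0=0$ and $m_r=\binom pr+\dim W_r$. The Courant–Fischer theorem and $\|T\|\lesssim1/p$ give

$$
\mu_j\lesssim p^{-r-1}\quad(j>m_r,\ r\ge0),\qquad
\mu_j=\lambda_r+o(p^{-r})\quad\Big(\dim W_r<j\le\tbinom pr-\dim W_r\Big), \tag{A6}
$$

uniformly in $j$. Call $m_{r-1}<j\le m_r$ block $r$. The sum of its eigenvalues tends to $c_r$. Moreover,

$$
\operatorname{tr}T=\mathbb EK(g,g)-\mathbb EK(g,g')\to\sum_{r\ge1}c_r .
$$

In type (E), this uses Bernstein's representation $f(z)=\int_{[0,\infty)} e^{-az}d\pi(a)$, which gives $\sum_{r\ge0}c_r=f(0)$. That representation also gives

$$
K(g,g')=\sum_{m\ge0}F_m(\xi,\xi')(g^Tg'/p)^m,\qquad F_m(\xi,\xi')=\frac{(-2)^m}{m!}f^{(m)}(2+\xi+\xi'), \tag{A7}
$$

where each $F_m$ is a positive semi-definite kernel and $F_m(0,0)=c_m$. In type (I), the expansion holds with $F_m\equiv c_m$.

Write $c=c_k$, $D=\binom pk$, and $N=D\min(1,\tau_n^2)$. Then $N/n=\min(\tau_n,1/\tau_n)$ and $n\lambda_k\sim c\tau_n$. Regime $k$ implies $\tau_n=o(\sqrt p)$ and

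$$
n/\sqrt p+n^2p^{-k-1}+p^{k-1}+m_{k-1}\log p=o(N). \tag{A8}
$$

**Lemma A3.** *Statements (i) and (ii) hold uniformly for bounded $t\ge0$. Statements (iii) and (iv) hold uniformly on compact subsets of $(0,\infty)$.*

*(i) $\operatorname{tr}\psi(ntT)=D\psi(c\tau_nt)+o(N)$.*

*(ii) $B(nt)\ge v_p+c'b_p/(1+\tau_nt)-o(N/n)$.*

*(iii) $B(nt)=v_p+\int(1+c\tau_nt\omega)^{-1}d\nu_p+o(N/n)$.*

*(iv) If $\tau_n\to\tau$, then $t_n(\gamma)\to t(\gamma)$.*

**Proof.** For (i), the blocks below $k$ contribute $O(m_{k-1}\log p)$. Since $\psi(x)\le x^2/2$, those above $k$ contribute $O(n^2p^{-k-1})$. The $O(p^{k-1})$ exceptional eigenvalues in block $k$ each contribute $O(\min(\tau_n^2,\log p))$. All these contributions are $o(N)$. For the remaining eigenvalues, use (A6) and $x\psi'(x)\le\min(1,x^2)$.

The same splitting gives $t\operatorname{tr}T(I+ntT)^{-1}\to c_{>k}t+ct/(1+c\tau t)$. Since $\gamma/(1+C\gamma)\le t_n\le\gamma$, monotonicity in (8) proves (iv).

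*Statements (ii) and (iii) in type (I).* Here $\mathcal E_k(u)=p^{-k-1}\|u\|^2$. Positivity of $c_1,\dots,c_k$ gives $\mathcal D_k(u)\lesssim\langle u,\Lambda_ku\rangle$. Hence, on centered functions,

$$
(1-\varepsilon)\Lambda_k-C_\varepsilon p^{-k-1}I\le T\le(1+\varepsilon)\Lambda_k+C_\varepsilon p^{-k-1}I .
$$

Inversion reverses the operator order. Thus $B(s)$, with $s=nt$, lies between the two values $\langle Y,(I+(1\pm\varepsilon)s\Lambda_k)^{-1}Y\rangle$, up to $O(C_\varepsilon np^{-k-1})=o(N/n)$. This proves (ii). For $t$ in a compact subset of $(0,\infty)$, the degrees below $k$ contribute $O(p^{k-1}/n)$. The factors $1\pm\varepsilon$ change the degree-$k$ contribution by $O(\varepsilon N/n)$. Letting $\varepsilon\to0$ proves (iii).

*Statements (ii) and (iii) in type (E).* Put

$$
Y_m=\Pi_m^\circ Y,\qquad Y_>=Y-\sum_{m=1}^kY_m,\qquad x=s\lambda_k .
$$

All non-multilinear $e_\alpha$ with $|\alpha|\le k$ lie in $W_k$. Hence (7) gives $\|Y_k\|^2=b_p+O(1/p)$ and $\|Y_>\|^2=v_p+O(1/p)$. It also shows that $\nu_p$ has mass $O(1/p)$ away from 1.

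For a lower bound, take $u=(I-P)\{Y_>+Y_k/(1+x)\}$ in (A3). By (7), the projection changes this function by $O(p^{-1/2})$. Using (A5) and $x=o(\sqrt p)$,

$$
B(s)\ge v_p+\frac{b_p}{1+x}-\frac{\varepsilon b_px}{(1+x)^2}-O(p^{-1/2}+C_\varepsilon np^{-k-1}).
$$

This proves (ii) and the lower bound in (iii).

For an upper bound, $Y_m$ has squared RKHS norm at most $p^m\|Y_m\|^2/m!$ for the kernel $(g^Tg'/p)^m$. The function $F_m(\xi,0)/c_m=1+O(|\xi|)$ has squared norm $1/c_m$ for the kernel $F_m$. By (A7) and the sum and product rules for RKHS norms, the function

$$
w=\sum_{m<k}Y_m\frac{F_m(\xi,0)}{c_m}+\frac x{1+x}Y_k\frac{F_k(\xi,0)}{c_k}
$$

satisfies $|w|^2\le Cp^{k-1}+x^2\|Y_k\|^2/\{(1+x)^2\lambda_k\}$. Its centered version is $w^T\phi$. By Lemma 1(b), this is within $O(p^{-1/2})$ in $L^2$ of $\sum_{m<k}Y_m+xY_k/(1+x)$. Now (A3) gives

$$
B(s)\le v_p+\frac{b_p}{1+x}+O(p^{-1/2}+p^{k-1}/s),
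$$

and (A8) completes the proof. □

### Appendix A.4. Proofs of Theorems 1–3

**Proof.** Passing to subsequences, assume $\tau_n\to\tau$ and $\nu_p\to\nu$. In Theorems 1 and 3, $\nu=b\delta_1$.

*Step 1: a concave–convex decomposition.* Let $m=m_{k-1}$ if $\tau<\infty$, and $m=m_k$ otherwise. Put $\kappa=\sum_{j>m}\mu_j$ and $\theta=\gamma/(1+\kappa\gamma)$. Let $\eta_i$ be the eigenvalues of $A^TKA$, and let $\tilde y_i$ be the corresponding coordinates of $A^Ty$. Up to a constant, $L=L_1+L_2$, where

$$
L_1=\sum_i\log\{1+\theta(\eta_i-\kappa)\},\qquad
L_2=n'\log\Big\{\frac1n\sum_i\frac{\tilde y_i^2}{1+\theta(\eta_i-\kappa)}\Big\}.
$$

The function $L_1$ is concave in $\theta$. The function $L_2$ is convex, because a sum of log-convex functions is log-convex.

Fix $\Gamma'<\infty$. Theorem 4, Lemma A3(ii), and monotonicity of $Q$ show that, with probability tending to one, $Q/n$ and $B+\zeta$ are bounded above and away from zero on $[0,\Gamma']$. Intersect this event with $\{Z\le C\}$, and call the result $\Omega$. Its probability can be made arbitrarily close to one, and we work on it below. With $t=t_n(\gamma)$ and $\Upsilon=-n\log\{\delta(1+\kappa\gamma)\}$, Theorem 4 gives

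$$
L_1=\operatorname{tr}\psi(ntT)+\Upsilon+\mathrm{err}_1,\qquad L_2=n\log\{B(nt)+\zeta\}-\Upsilon+\mathrm{err}_2, \tag{A9}
$$

where $\sup_{\gamma\le\Gamma'}\mathbb E[1_\Omega|\mathrm{err}_i|]\lesssim n/\sqrt p=o(N)$. By (8),

$$
n\{1-\delta(1+\kappa\gamma)\}=\sum_{j\le m}\frac{nt\mu_j}{1+nt\mu_j}-\sum_{j>m}\frac{(nt\mu_j)^2}{1+nt\mu_j}.
$$

Together with (A6), this gives $\Upsilon=O(N)$. If $\tau<\infty$, it gives the stronger bound $|\Upsilon|\le C\gamma^2N+o(N)$. Differentiating (8) shows $0\le t_n'\le1$, so also $\Upsilon'=O(N)$ on compact subsets of $(0,\infty)$.

*Step 2: local uniform convergence.* By Lemma A3, the main terms of (A9), divided by $N$, are within $o(1)$ of uniformly Lipschitz functions on compact subsets of $(0,\infty)$. The errors are $o_P(N)$ on every fixed finite grid. Between adjacent grid points, a convex function lies below its chord and above the extension of a neighboring chord. Apply this to $-L_1$ and $L_2$ and refine the grid. The errors are then $o_P(N)$ uniformly on compact sets.

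Insert Lemma A3 and $\zeta=o_P(1)$ into (A9). When $\tau=0$, use $\psi(x)\sim x^2/2$ and expand the logarithm to first order in $\tau_n$. When $\tau=\infty$, use $\psi(x)=\log x-1+o(1)$ and expand in $1/\tau_n$. In all cases,

$$
\frac{L(\gamma)-L(1)}N\xrightarrow{P}C_\tau\{\ell(t(\gamma))-\ell(t(1))\} \tag{A10}
$$

locally uniformly on $(0,\infty)$, for a constant $C_\tau>0$.

*Step 3: values of $\gamma$ near zero.* Suppose first that $\tau<\infty$, and fix a small $\gamma_1$ with corresponding value $\theta_1$. Then $L_1(0)=0$ and $|L_1(\theta_1)|\le C\gamma_1^2N+o_P(N)$. Also $|L_2(2\theta_1)-L_2(\theta_1)|\le C\gamma_1N+o_P(N)$. Concavity and convexity give

$$
\inf_{[0,\gamma_1]}L\ge L(\gamma_1)-C\gamma_1N-o_P(N). \tag{A11}
$$

Suppose next that $\tau=\infty$ and $b>0$. Let $\theta_0$ correspond to $\gamma=1$. Put $\theta_j=2^{-j}\theta_0$ for $j\le J=\lfloor\log_2\tau_n\rfloor$, and $\theta_{J+1}=0$. By Markov's inequality and a union bound, both errors in (A9) are at most $(1+j^2)N$ at every $\theta_j$ with $j\le J$, except on a subset of $\Omega$ of vanishing probability. At these points $t\asymp2^{-j}$. Lemma A3(i)–(iii) therefore gives

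$$
L_1(\theta_j)-L_1(\theta_0)\ge-C(1+j^2)N,\qquad
L_2(\theta_j)-L_2(\theta_0)\ge\{c'2^j-C(1+j^2)\}N .
$$

The first inequality also holds for $j=J+1$, because $L_1(0)=0$ and $L_1(\theta_0)\lesssim JN$.

For $j$ larger than a fixed $j_0$, the second bound is positive, so convexity gives $L_2\ge L_2(\theta_j)$ on $[0,\theta_j]$. On $[\theta_{j+1},\theta_j]$, the function $L_1$ is at least its smaller endpoint value. Increasing $j_0$ if necessary, we obtain $L\ge L(1)+N$ on a fixed neighborhood of zero. This neighborhood contains no minimizer: if $\Gamma<1$, run the same argument with $\Gamma$ in place of 1.

If $\tau=\infty$ and $b=0$, then $\ell(t)=\log t$ and no bound near zero is needed. For any $\gamma_1>0$, (A10) shows that $L(\gamma_1/2)$ is smaller, by a positive multiple of $N$, than every value of $L$ on a compact subset of $[\gamma_1,\infty)$.

*Step 4: values of $\gamma$ near infinity.* This step is needed only if $\Gamma=\infty$. Then $f$ is not a polynomial, so $c_{>k}>0$ and some $r>3(k+1)$ has $c_r>0$. By Hoeffding's inequality, all entries of $GG^T/p-I$ are at most $p^{-1/3}$ in absolute value with probability tending to one. The $r$th term of (A7), evaluated on the sample, is then $c_rI+o(1)$ in operator norm. The other terms are positive semi-definite, so $\min_i\eta_i\ge c_r/2$.

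It follows that $1+\theta(\eta_i-\kappa)\asymp\eta_i$ uniformly for $\gamma\in[1,\infty]$. The values of

$$
-L_1''(\theta)=\sum_i\frac{(\eta_i-\kappa)^2}{\{1+\theta(\eta_i-\kappa)\}^2}
$$

on this range are therefore within constant factors of each other. By Step 2, the increments of $L_1$ and $L_2$ between $\gamma=1,2,3$ are $O_P(N)$. Hence $L_1''$ and $L_1'$ are $O_P(N)$ on the whole range. By convexity, $L_2'\ge-O_P(N)$ for $\gamma\ge2$. Since $1/\kappa-\theta\lesssim1/\gamma$,

$$
\inf_{[\gamma_2,\infty]}L\ge L(\gamma_2)-O_P(N)/\gamma_2, \tag{A12}
$$

uniformly in $\gamma_2\ge2$.

The function $\ell\circ t$ is continuous at infinity, and also at zero when $\tau<\infty$. Let $\gamma_1\to0$ in (A11) and $\gamma_2\to\infty$ in (A12). Together with (A10) and the other cases of Step 3, this shows that $\hat\gamma$ approaches the set of minimizers of $\ell\circ t$. Theorem 2 follows.

*Step 5: the minimizer when $\nu=b\delta_1$.* Put $\bar\gamma=c\gamma/(1+c_{>k}\gamma)$ and $x=c\tau t$. Equation (6) reads

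$$
ct/\bar\gamma+ct/(1+x)=1. \tag{A13}
$$

For $0<\tau<\infty$, this gives $\tau=x/\bar\gamma+x/(1+x)$, and so

$$
\frac{d\ell}{dx}=\frac x{(1+x)^2}-\frac{\tau b}{(1+x)\{v(1+x)+b\}}=\frac{x(v-b/\bar\gamma)}{(1+x)\{v(1+x)+b\}} .
$$

For $\tau=0$, the sign of $\ell'$ is that of $ct-b/(v+b)$, with $ct=\bar\gamma/(1+\bar\gamma)$. For $\tau=\infty$, it is that of $ct-b/v$, with $ct=\bar\gamma$. In every case the sign is that of $\bar\gamma-b/v$. The unique minimizer is therefore $\min(\gamma_*,\Gamma)$, whichever subsequence was chosen.

*Step 6: the variance components.* By Theorem 4, Lemma A3, and monotonicity of $Q$,

$$
\frac{Q(\gamma)}n\xrightarrow{P}\frac t\gamma\Big(v+\frac b{1+x}\Big)
$$

locally uniformly on $(0,\infty)$. If $0<\gamma_*<\Gamma$, substitute $v=b/\bar\gamma$ and use (A13). This gives $\hat\sigma_a^2\to b/c$ and $\hat\sigma_\epsilon^2\to b/(c\gamma_*)$, which is (5).

If $b=0$, then $\hat\gamma\to0$, and $Q\le|y|^2$ gives $\hat\sigma_a^2\to0$. On the event $\hat\gamma\le\gamma_1\le\Gamma$, the inequalities $L(\hat\gamma)\le L(\gamma_1)$ and $0\le H(\gamma)\le C\gamma n$ give

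$$
Q(\gamma_1)\le Q(\hat\gamma)\le e^{C\gamma_1}Q(\gamma_1).
$$

Letting $p\to\infty$ and then $\gamma_1\to0$ yields $\hat\sigma_\epsilon^2\to v$. □

### Appendix A.5. Proof of Corollary 1

**Proof.** Write $a_i=h(g_i)$, where $h$ is a centered Gaussian process on the cube with covariance $\sigma_a^2K^0$, independent of $G$ and $\epsilon$. Conditionally on $h$, the data are i.i.d. with $Y=h(g)-\mathbb E_gh+\epsilon$, and the mean is absorbed by the intercept. Fubini's theorem gives $\mathbb E[Y^8\mid h]=O_P(1)$.

Let $T^0$ and $\Lambda_k^0$ be the operators associated with $K^0$. For any orthogonal projection $\Pi$ that annihilates constants, $\|\Pi h\|^2$ has mean $\sigma_a^2\operatorname{tr}\Pi T^0$. Its variance is at most $2\sigma_a^4\|T^0\|\operatorname{tr}T^0=O(1/p)$. By Lemma A2, on centered functions,

$$
\pm(T^0-\Lambda_k^0)\le\varepsilon\sum_{j\le k}p^{-j}\Pi_j+C_\varepsilon(p^{-k-1}I+E),
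$$

where $E\ge0$ is a finite sum of operators $p^{-j}\xi^i\Pi_j\xi^i$ with $i\ge1$. Each of these has trace $p^{-j}\sum_{|\alpha|=j}\|\xi^ie_\alpha\|^2=O(1/p)$. Also, $\Pi_r-\Pi_r^\circ$ has rank $O(p^{r-1})$. Hence, for $r\le k$,

$$
\operatorname{tr}\Pi_r^\circ T^0\to c_r^0,\qquad \operatorname{tr}(\Pi_r-\Pi_r^\circ)T^0=O(1/p).
$$

Thus (3) and (4) hold in probability, with the stated $b$ and $v$.

The same operator inequality gives $T^0\le C(\sum_{j<k}p^{-j}\Pi_j^\circ+p^{-k}I+E')$ on centered functions, with $E'\ge0$ and $\operatorname{tr}E'=O(1/p)$. Let $\Pi$ be $\Pi_k^\circ$ or $I-\sum_{j=0}^k\Pi_j^\circ$. Either choice annihilates the first sum, so

$$
\mathbb E\|P\Pi h\|^2\lesssim p^{-k}\dim W_k+1/p\lesssim1/p .
$$

The noise is orthogonal to $W_k$. The left side of (7) is therefore $O_P(1/p)$.

Theorems 1 and 3 hold along every sequence of traits satisfying their hypotheses. They thus hold uniformly over traits satisfying those hypotheses with given constants and given $o(1)$ bounds. The random trait belongs to such a class with probability arbitrarily close to one, so the limits hold unconditionally.

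If $c_k=c_k^0$ and $c_{>k}=c_{>k}^0$, then $\gamma_*=\sigma_a^2/\sigma_\epsilon^2$ and (5) gives consistency. Conversely, consistency forces $\gamma_*=\sigma_a^2/\sigma_\epsilon^2<\Gamma$. The first limit in (5) then gives $c_k=c_k^0$, and the second gives $c_{>k}=c_{>k}^0$. □

### Appendix A.6. Proof of Proposition 1

**Proof.** Apply (2) to both kernels. The conditional covariance of $A^Ty_{\rm obs}$ has norm $O_P(1)$, so $Q(\gamma)$ has conditional variance $O_P(n)$. Let $F_\tau$ be the Marchenko–Pastur law, and put $s_\gamma(x)=1+\gamma(c_1x+c_{>1})$. Perturbations of bounded rank and bounded norm do not affect the normalized limits, so

$$
\frac{H(\gamma)}n\xrightarrow{P}\int\log s_\gamma\,dF_\tau,\qquad \frac{Q(\gamma)}n\xrightarrow{P}\int\frac{bx+v}{s_\gamma(x)}\,dF_\tau .
$$

Monotonicity in $\gamma$ makes both limits uniform on $[0,\Gamma]$. By Jensen's inequality, the limit of $H/n+\log(Q/n)$ is at least $\int\log(bx+v)\,dF_\tau$. Equality holds exactly when $(bx+v)/s_\gamma(x)$ is constant $F_\tau$-almost everywhere. Since $F_\tau$ is nondegenerate and $c_1>0$, this happens only at $\gamma_*$. The constant is then $v-c_{>1}b/c_1$, which gives (5). □

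## References

1. Yang, J.; Benyamin, B.; McEvoy, B.P.; et al. Common SNPs explain a large proportion of the heritability for human height. *Nat. Genet.* **2010**, *42*, 565–569.
2. Liu, D.; Lin, X.; Ghosh, D. Semiparametric regression of multidimensional genetic pathway data: Least-squares kernel machines and linear mixed models. *Biometrics* **2007**, *63*, 1079–1088.
3. Jiang, J. REML estimation: Asymptotic behavior and related topics. *Ann. Stat.* **1996**, *24*, 255–286.
4. Jiang, J.; Li, C.; Paul, D.; Yang, C.; Zhao, H. On high-dimensional misspecified mixed model analysis in genome-wide association study. *Ann. Stat.* **2016**, *44*, 2127–2160.
5. Dicker, L.H.; Erdogdu, M.A. Maximum likelihood for variance estimation in high-dimensional linear models. In *Proceedings of AISTATS*, 2016.
6. Hu, X.; Li, X. Misspecification analysis of high-dimensional random effects models for estimation of signal-to-noise ratios. arXiv:2202.06400.
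7. Wang, J.; Lin, X. Heritability estimation using genetic similarity representation. arXiv:2609.06392.
8. Shen, X.; Lu, Q. Consistency of restricted maximum likelihood estimators in high-dimensional kernel linear mixed-effects models with applications in estimating genetic heritability. *Mathematics* **2025**, *13*, 2363.
9. El Karoui, N. The spectrum of kernel random matrices. *Ann. Stat.* **2010**, *38*, 1–50.
10. Ghorbani, B.; Mei, S.; Misiakiewicz, T.; Montanari, A. Linearized two-layers neural networks in high dimension. *Ann. Stat.* **2021**, *49*, 1029–1054.
11. Xiao, L.; Hu, H.; Misiakiewicz, T.; Lu, Y.M.; Pennington, J. Precise learning curves and higher-order scaling limits for dot product kernel regression. arXiv:2205.14846.
12. Misiakiewicz, T.; Saeed, B. A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
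13. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*; Oxford University Press, 2013.
14. Stein, E.M. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*; Princeton University Press, 1970.
15. Bai, Z.; Silverstein, J.W. *Spectral Analysis of Large Dimensional Random Matrices*; Springer, 2010.
16. Cockerham, C.C. An extension of the concept of partitioning hereditary variance for analysis of covariances among relatives when epistasis is present. *Genetics* **1954**, *39*, 859–882.
17. Hachem, W.; Loubaton, P.; Najim, J. Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.* **2007**, *17*, 875–930.
18. Bai, Z.; Zhou, W. Large sample covariance matrices without independence structures in columns. *Stat. Sin.* **2008**, *18*, 425–442.
19. Louart, C.; Liao, Z.; Couillet, R. A random matrix approach to neural networks. *Ann. Appl. Probab.* **2018**, *28*, 1190–1248.
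20. Bryson, J.; Vershynin, R.; Zhao, H. Marchenko–Pastur law with relaxed independence conditions. *Random Matrices Theory Appl.* **2021**, *10*, 2150040.
21. Liang, T.; Rakhlin, A.; Zhai, X. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. In *Proceedings of COLT*, 2020.
22. Pollard, D. Asymptotics for least absolute deviation regression estimators. *Econom. Theory* **1991**, *7*, 186–199.
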